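# Individualized Combination Treatment Rules with Known Interaction Signs: Polynomial-Size Trials Exist Exactly When Frustration Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized rule for combinations of $K$ treatments chooses among $2^K$ arms. We determine when an adaptive trial of polynomial size can learn such a rule, with bounded outcomes and interactions of every order. Each pair of treatments is known to be synergistic, known to be antagonistic, or left unrestricted. The frustration number $\tau$ is the least number of treatments whose removal leaves at most two groups, with synergy within groups and antagonism between them. Regret is measured against the best $K$ single-treatment rules from an arbitrary class of VC dimension $V$. For every sign pattern and every fixed regret $\varepsilon\le10^{-3}$, the minimax sample size $n$ satisfies $\log(n/V)\asymp\tau+\log K$. Our trial uses $\tilde O(2^\tau K^2V/\varepsilon^3)$ patients in $O(\varepsilon^{-2}\log K)$ stages and fits no outcome model. In contrast, any fixed number of stages requires exponentially many patients in $K$, whatever the pattern. For $\tau=0$, large $K$ and $K^{-1/100}\le\varepsilon\le10^{-3}$, a polynomial-size trial needs $\Lambda=\varepsilon^{-1}\log K$ stages, up to a factor $O(\log\Lambda)$.

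## 1. Introduction

Individualized treatment rules (ITRs) use a patient's covariates to select a treatment. When $K$ treatments can be combined there are $2^K$ options, and even a large trial observes only a small fraction of them. Since the treatments interact, the effect of a combination cannot be read off from the effects of its components. It is therefore important to know what prior knowledge makes a good rule learnable.

Methods for estimating ITRs are either indirect or direct. Indirect methods fit an outcome model [21]. For combinations, they reduce the dimension through low-rank or sparse structure [2, 27]. Direct methods maximize an estimate of the value [28, 29]. Their weights grow like $2^K$ unless structure such as additivity is assumed [23]. Incremental interventions avoid positivity over all combinations by changing the estimand [1].

Among direct methods for combinations, Liang, Ye and Fu [18] use $K$ decision functions and a Hamming loss, which is Fisher consistent when interactions are weak. Xu et al. [26] keep $K$ decision functions and obtain Fisher consistency at any intensity of interaction through a non-convex generalized $\psi$-loss. Their aim is to overcome the curse of dimensionality while allowing both synergy and antagonism. However, their theory is asymptotic for fixed $K$, and it assumes positivity for every combination.

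In this paper, we characterize when knowledge of the *directions* of the interactions removes the curse. The answer is a single parameter of the sign pattern, its frustration number $\tau$. For bounded outcomes, a benchmark class of VC dimension $V$ and regret $\varepsilon\le10^{-3}$, the minimax size of an adaptive trial satisfies
$$V\max\Big\{\frac{K^2}{200\,\varepsilon^2},\ \frac{e^{\tau/120}}{5}\Big\}\ \le\ n(\varepsilon)\ \le\ C\,\frac{2^\tau K^2V}{\varepsilon^3}\log K\,\log\frac K\varepsilon .$$
Thus the location of the antagonism matters more than its amount. A pattern with $K^2/4$ antagonistic pairs can be easy, while one with $\log^2K$ such pairs can require a superpolynomial trial.

The closest results concern set functions without covariates. Pure synergy corresponds to submodular minimization, which needs polynomially many noisy evaluations [14, 16]. Pure antagonism corresponds to submodular maximization, which needs exponentially many [9]. Related oracle lower bounds hold for submodular covering [11, 17]. Balance of signed graphs is due to Harary [13], and its role in quadratic binary optimization is classical [12]. Our lower bound applies to every sign pattern. Without covariates, an upper bound with a factor $2^\tau$ would follow by enumerating the settings of the removed treatments. With covariates, the best setting varies between patients, so the remaining rules must perform well on subgroups that are themselves unknown.

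We also bound the number of stages. For covariate-free submodular minimization, Balkanski and Singer rule out learning from non-adaptive samples [3]. They also prove an $\Omega(\log K/\log\log K)$ round bound for exact minimization [4]. Chakrabarty, Chen and Khanna [6] prove an $\tilde\Omega(1/\varepsilon)$ bound for bounded functions, and $\tilde O(K^{1/3}\varepsilon^{-2/3})$ rounds are known to suffice [7]. For large $K$ and $K^{-1/100}\le\varepsilon\le10^{-3}$, we show that the costs in $K$ and in $\varepsilon$ multiply. When $\tau=0$, we nearly match this bound for individualized rules, using only weighted binary classification.

Section 2 formulates the problem. Section 3 presents a surrogate and two trial designs. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Background

Patients are independent and identically distributed, with covariates $X\in\mathcal X$ and potential outcomes $Y(a)\in[-1,1]$ for $a\in\{-1,1\}^K$, where $K\ge2$. The outcome may be a residual after subtracting a known function of $X$. Write $\mu(x,a)=\mathbb E[Y(a)\mid X=x]$. The value of a rule $d:\mathcal X\to\{-1,1\}^K$ is $\mathcal V(d)=\mathbb E\,\mu(X,d(X))$.

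Let $\mathcal H$ be a class of maps $\mathcal X\to\{-1,1\}$ with VC dimension $1\le V<\infty$. We take it to be countable to avoid questions of measurability. The regret of an estimated rule is
$$\sup_{d\in\mathcal H^K}\mathcal V(d)-\mathbb E\,\mathcal V(\hat d).$$
Neither the optimal ITR nor $\hat d$ is required to belong to $\mathcal H^K$.

The interaction of treatments $j$ and $k$ is the contrast
$$\Delta_{jk}\mu(x,a)=\sum_{s,t\in\{-1,1\}}st\;\mu\big(x,\ a\text{ with }a_j=s,\ a_k=t\big).$$
It may depend on the patient and on all the other treatments. A *sign pattern* $\Sigma$ gives each pair a label $\Sigma_{jk}\in\{+1,-1,*\}$, meaning synergistic, antagonistic or unrestricted. We say that $\mu$ *obeys* $\Sigma$ if
$$\Sigma_{jk}\,\Delta_{jk}\mu(x,a)\ge0\qquad\text{for all }x,a\text{ and all pairs with }\Sigma_{jk}\ne*.$$
Apart from boundedness, nothing else is assumed about main effects or about the order and size of interactions.

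A set $R$ of treatments is *balanced* if there are signs $\omega_k$ such that $\Sigma_{jk}=\omega_j\omega_k$ for all distinct $j,k\in R$. The *frustration number* is
$$\tau=K-\max\{|R|:R\text{ is balanced}\}.$$
For example:

- Pure synergy has $\tau=0$. So do two internally synergistic drug classes that antagonize each other.
- Synergy everywhere except on $m\le K/3$ disjoint antagonistic pairs has $\tau=m$.
- Pure antagonism has $\tau=K-2$, and the fully unrestricted pattern has $\tau=K-1$.

A *$T$-stage trial* treats at most $n$ patients, in order of arrival, in at most $T$ batches. The size and assignments of a batch may depend on the covariates, on outcomes from earlier batches and on independent randomization. Let $n(\varepsilon,T)$ be the least $n$ for which some such trial has regret at most $\varepsilon$ under every distribution whose $\mu$ obeys $\Sigma$. Put $n(\varepsilon)=\min_Tn(\varepsilon,T)$. The setting of [26] has $T=1$.

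Throughout, $C$ denotes a sufficiently large universal constant and $\operatorname{sign}(0)=-1$. Products, squares and signs of vectors are taken coordinatewise.

## 3. Methodology

Section 3.1 introduces the surrogate and the randomization used to estimate its gradient. Section 3.2 gives the trial designs.

### 3.1. A Threshold Surrogate

Fix a largest balanced set $R$, and let $D$ be its complement, so that $|D|=\tau$. Recode $a_k$ as $\omega_ka_k$ for $k\in R$, and recode the benchmark rules in the same way. This does not change their VC dimension. For each $x$ and each $b\in\{-1,1\}^D$, the function
$$g(\cdot)=g_{x,b}(\cdot)=-\mu(x,(b,\cdot))$$
is then submodular on $\{-1,1\}^R$. Define
$$F(\xi)=\frac12\int_{-\infty}^{\infty}\big[g(\operatorname{sign}(\xi-u\mathbf 1))-g(-\operatorname{sign}(u)\mathbf 1)\big]\,du .$$
This is one half of the Lovász extension of $g-g(-\mathbf1)$. It is positively homogeneous, and it is convex because $g$ is submodular [19]. Put $\bar g=\{g(\mathbf1)+g(-\mathbf1)\}/2$. If $\|\xi\|_\infty\le\rho$ and $U^*$ is uniform on $[-\rho,\rho]$, then
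$$\mathbb E\,g(\operatorname{sign}(\xi-U^*\mathbf1))=\bar g+F(\xi)/\rho .\tag{1}$$
In particular, $F(a)=g(a)-\bar g$ at the vertices, and $|F(\xi)|\le2\|\xi\|_\infty$.

This surrogate is a close relative of the generalized $\psi$-loss. For decision functions $f\in[-1,1]^K$, the loss in [26] rewards arm $a$ by $(\min_ka_kf_k)_+$. A common random threshold rewards it by
$$\tfrac12\Big(\min_{k:a_k=1}a_kf_k+\min_{k:a_k=-1}a_kf_k\Big)_+,\qquad \min\emptyset=1.$$
Splitting the minimum in this way makes the population risk convex under synergy.

#### 3.1.1. Smoothing and Randomization

Let $\zeta_k$ be independent standard logistic variables with density $\phi$, and let $h(z)=\tanh(z/2)$. Then $\phi'=-h\phi$ and $1-h^2=4\phi$. For locations $\theta_k\in\mathbb R$ and spreads $\lambda_k\ge0$, put
$$\xi_k=\theta_k+\zeta_k+\lambda_kh(\zeta_k),\qquad \Phi(\theta,\lambda)=\mathbb E F(\xi),$$
$$y_k=\mathbb E\,\partial_kF(\xi),\qquad s_k=\mathbb E[\partial_kF(\xi)h(\zeta_k)].$$

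The *threshold design* with parameters $(\theta,\lambda,\rho)$ draws $U$ from the density $q(u)=e^{-|u|/\rho}/(2\rho)$ and assigns $A_k=\operatorname{sign}(\xi_k-U)$ for $k\in R$. Each patient receives fresh draws of $U$ and $\zeta$. Let $z_k=z_k(U)$ solve $\theta_k+z_k+\lambda_kh(z_k)=U$. The patient's weights are
$$W_k=-\frac{Y\{A_k+h(z_k)\}}{4q(U)\{1+\lambda_kh'(z_k)\}},\qquad W_k'=h(z_k)W_k.\tag{2}$$
These weights do not divide by the propensity of a full combination.

### 3.2. Algorithm and Implementation

#### 3.2.1. General Sign Patterns

For each setting $b$ of the treatments in $D$, the first design learns decision functions $\theta(x,b)$ for the treatments in $R$. A candidate rule votes at $(x,b)$ only if it recommends $b$ at $x$. This is the sleeping-experts device [10], used for subgroup guarantees in [24], with a second-order update in the spirit of [5].

Set
$$\eta=\frac{\varepsilon}{40},\quad T_1=\Big\lceil\frac{400(1+\log2K)}{\varepsilon^2}\Big\rceil,\quad\rho=\eta T_1,\quad n_0=\Big\lceil\frac{CK^2V}{\varepsilon^2}\Big\rceil,\quad L=KV\log\frac{2en_0}{V},$$
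$$M=20\cdot2^\tau K\rho,\quad n_1=\Big\lceil\frac{200ML}{\varepsilon^2T_1}\Big\rceil,\quad\gamma=\sqrt{\frac{L}{2Mn_1T_1}},\quad n_2=\Big\lceil\frac{C2^\tau L}{\varepsilon^2}\Big\rceil .$$

**Algorithm 1.**

1. Record the covariates of $n_0$ patients. Keep one member of $\mathcal H$ for each labeling that $\mathcal H$ induces on them. Let $\Pi$ be the set of $K$-tuples of the retained rules. Set $\theta_0\equiv0$ and $w_1(u)=1$ for $u=(u_D,u_R)\in\Pi$.

2. For $t=1,\dots,T_1$, enroll $n_1$ patients. Draw $A_D$ uniformly, and assign $A_R$ by the threshold design $(\theta_{t-1}(X,A_D),0,\rho)$. When the outcomes are available, process the patients in order, numbering them consecutively across these stages. For patient $i$, with $0/0=0$, set
$$v_i(x,b)=\frac{\sum_uw_i(u)\,\mathbb I\{u_D(x)=b\}\,u_R(x)}{\sum_uw_i(u)\,\mathbb I\{u_D(x)=b\}},$$
$$r_i(u)=2^\tau\,\mathbb I\{u_D(X_i)=A_{i,D}\}\,\big\langle W_i,\ v_i(X_i,A_{i,D})-u_R(X_i)\big\rangle,$$
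$$w_{i+1}(u)=w_i(u)\{1+\gamma r_i(u)+\gamma^2r_i(u)^2\}.$$
Let $\bar v_t$ be the average of the $v_i$ in this stage, and set $\theta_t=\theta_{t-1}+\eta\bar v_t$.

3. Draw one $U^*$ uniformly from $[-\rho,\rho]$, and define $e(x,b)=\big(b,\operatorname{sign}(\theta_{T_1}(x,b)-U^*\mathbf1)\big)$. Enroll $n_2$ patients, draw $A_D$ uniformly and assign $e(X,A_D)$. Let $\hat u\in\Pi$ maximize $\sum_iY_i\,\mathbb I\{u_D(X_i)=A_{i,D}\}$ over these patients. Output $\hat d(x)=e(x,\hat u_D(x))$.

Algorithm 1 enumerates $\Pi$, so we make no claim that it is computationally efficient.

#### 3.2.2. Balanced Sign Patterns

When $\tau=0$, both the computation and the number of stages can be reduced. The second design combines randomized smoothing [8] with acceleration [20]. It also lets the spreads $\lambda$ depend on the current direction, a coupling inspired by Sherman's area-convex regularizer [22].

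Let $\mathcal C=(\operatorname{conv}\mathcal H)^K$, and set
$$\eta=\frac1{144},\quad T=\Big\lceil\frac{6(2+\log2K)}{\eta\varepsilon}\Big\rceil,\quad\rho=\eta(T+1),\quad\delta=\frac{\eta\varepsilon}3,\quad n_1=\Big\lceil\frac{CK^2V\rho}{\varepsilon^2}\Big\rceil .$$

**Algorithm 2.** Start from $\theta_0\equiv0$, the zero functional $S_0$, and any $v_0\in\mathcal H^K$. For $t=1,\dots,T$:

1. Treat $n_1$ patients by the threshold design $\big(\theta_{t-1}(X)+\eta v_{t-1}(X),\ \eta(1-v_{t-1}(X)^2),\ \rho\big)$.

2. Let $\hat y_t[v]$ and $\hat s_t[v]$ be the stage averages of $\langle W_i,v(X_i)\rangle$ and $\langle W_i',v(X_i)\rangle$. Put $S_t=S_{t-1}+\eta\hat y_t$.

3. Find $v_t\in\mathcal C$ such that
$$S_t[v-v_t]+2\eta\,\hat s_t[v_t(v-v_t)]\ge-\delta\qquad\text{for all }v\in\mathcal C,\tag{3}$$
and set $\theta_t=\theta_{t-1}+\eta v_t$.

Output $\hat d=\operatorname{sign}(\theta_T-U^*\mathbf1)$, where $U^*$ is drawn once, uniformly from $[-\eta T,\eta T]$.

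Condition (3) asks for an approximate stationary point of $S_t[v]+\eta\hat s_t[v^2]$. Frank–Wolfe steps find one. Each step solves $K$ problems of the form $\min_{f\in\mathcal H}\sum_ic_if(X_i)$, which is the weighted classification problem of a single treatment.

## 4. Theoretical Properties

We first give two properties of the surrogate, and then the sample size and stage bounds.

**Lemma 4.1.** *Let $g$ be submodular with values in $[-1,1]$, and evaluate $y,s$ at $(\theta,\lambda)$ with $\lambda\ge0$.*

*(a) $F(\theta)\le\Phi(\theta,\lambda)$ and $\Phi(0,\lambda)\le2(1+\log2K+\|\lambda\|_\infty)$.*

*(b) $\langle y,v\rangle\le F(v)$ for all $v$. Moreover, $s_k\ge0$ and $\sum_ks_k\le2$.*

*(c) If $r_k=|\theta_k'-\theta_k|+|\lambda_k'-\lambda_k|\le1/3$ for every $k$, then*
$$0\le\Phi(\theta',\lambda')-\Phi(\theta,\lambda)-\langle y,\theta'-\theta\rangle-\langle s,\lambda'-\lambda\rangle\le4\sum_ks_kr_k^2 .$$

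By (b) and (c), all the decision functions can move at once with an error that does not grow with $K$. The next lemma shows that the gradient can be estimated with moderate variance.

**Lemma 4.2.** *Suppose $\rho\ge2$ and $|\theta_k|+\lambda_k\le\rho$ for all $k$. Conditionally on $(X,A_D)$, the weights (2) satisfy $\mathbb EW=y$, $\mathbb EW'=s$, and $\mathbb E\langle W,c\rangle^2\le5\rho\|c\|_2^2$ for every fixed vector $c$.*

The following two theorems are the main results.

**Theorem 4.3.** *For every $\Sigma$, $\mathcal H$ and $\varepsilon\in(0,1]$, Algorithm 1 has regret at most $\varepsilon$ whenever $\mu$ obeys $\Sigma$. It uses at most $C\varepsilon^{-2}\log K$ stages and at most*
$$C\,2^\tau K^2V\varepsilon^{-3}\log K\,\log(K/\varepsilon)$$
*patients.*

**Theorem 4.4.** *For every $\Sigma$, $\mathcal H$ and $\varepsilon\le10^{-3}$,*
$$n(\varepsilon)\ge V\max\Big\{\frac{K^2}{200\,\varepsilon^2},\ \frac{e^{\tau/120}}5\Big\}.$$

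Theorem 4.4 allows fully sequential trials, and its exponential term comes from instances without outcome noise. Combining the two theorems gives the characterization.

**Corollary 4.5.** *For fixed $\varepsilon\le10^{-3}$, $\log\{n(\varepsilon)/V\}\asymp\tau+\log K$, uniformly over $\Sigma$ and $\mathcal H$. Along a sequence of patterns, $n(\varepsilon)/V$ is bounded by a polynomial in $K$ if and only if $\tau=O(\log K)$.*

For bounded $\tau$ and fixed $\varepsilon$, the sample size is $K^2V$ up to logarithms. The proof of Theorem 4.4 shows that this many patients are needed even when there are no interactions at all.

Next, we show that these savings require a trial with several stages. Write $\Lambda=\varepsilon^{-1}\log K$.

**Theorem 4.6.** *Let $\varepsilon\le10^{-3}$. The following hold for every $\Sigma$ and $\mathcal H$.*

*(a) For every $T\ge1$, $n(\varepsilon,T)\ge(V/80)\exp(c_TK)$, where $c_T=\{800(T+1)\}^{-(T+2)}$.*

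*(b) If $K\ge C$, $\varepsilon\ge K^{-1/100}$ and $T\le\Lambda/(1440\log\Lambda)$, then $n(\varepsilon,T)\ge Ve^{\sqrt K}$.*

In particular, no choice of loss removes the exponential dependence on $K$ from a single-stage trial, even under pure synergy. For balanced patterns, part (b) is tight up to the factor $\log\Lambda$.

**Theorem 4.7.** *If $\tau=0$, $\mu$ obeys $\Sigma$ and $\varepsilon\in(0,1]$, then Algorithm 2 has regret at most $\varepsilon$. It uses at most $C\Lambda$ stages and $CK^2V\varepsilon^{-4}\log^2K$ patients. Its expected number of calls to an exact weighted classification oracle for $\mathcal H$ is polynomial in $K/\varepsilon$.*

## 5. Conclusion and Discussion

When the directions of pairwise interactions are known, the exponent in the curse of dimensionality is of the order of the frustration number. Interactions within a balanced set may have any order and intensity, and still cost only polynomially many patients. This gain requires adaptive randomization, and at fixed accuracy logarithmically many stages suffice.

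The signs must be known in advance. If we know only that *some* balanced pattern holds, exponentially many patients are needed. The base $2$ in Theorem 4.3 also cannot be lowered for all patterns. Both statements are proved at the end of Appendix A.4.

Several gaps remain. The constants multiplying $\tau$ in the two exponents differ, and so do the powers of $\varepsilon$. The stage bounds for balanced patterns differ by $\log\Lambda$. Our patterns have no label for pairs known not to interact, and such knowledge may lower the sample size further. Finally, the designs optimize the final rule and do not control the outcomes of patients in the trial.

## Appendix A

### A.1. Proof of Lemma 4.1

(a) Since $\mathbb E\xi=\theta$, the first claim is Jensen's inequality. The second follows from $|F(\xi)|\le2\|\xi\|_\infty$ and
$$\mathbb E\|\zeta\|_\infty\le\int_0^\infty\min(1,2Ke^{-t})\,dt=1+\log2K.$$

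(b) The function $F$ is differentiable wherever the coordinates of $\xi$ are distinct. There, $\partial_kF(\xi)$ is half the change in $g$ when $a_k$ moves from $-1$ to $1$, with $a_j=\operatorname{sign}(\xi_j-\xi_k)$ for $j\ne k$. Convexity and homogeneity give $\langle\nabla F(\xi),v\rangle\le F(v)$ for all $v$. Taking expectations proves the first claim. Taking $v=h(\zeta)$ gives $\sum_ks_k\le2$.

Let $G_k(u)=\mathbb E\,\partial_kF(u,\xi_{-k})$ and $\tilde G_k(z)=G_k(\theta_k+z+\lambda_kh(z))$. Both functions are bounded, continuous and nondecreasing. Integration by parts gives
$$s_k=\int\tilde G_k\,h\,\phi\,dz=\int\phi\,d\tilde G_k\ge0 .$$

(c) Use the same $\zeta$ at both parameter values. Then $\xi'=\xi+\Delta$, where $\Delta_k$ depends only on $\zeta_k$ and $|\Delta_k|\le r_k$. The lower bound is the expectation of the gradient inequality for $F$.

Thresholding commutes with coordinatewise maxima and minima, so $F$ is submodular on $\mathbb R^R$. Hence the increments of $F$ are subadditive over displacements that have disjoint supports and a common sign. Also, $\xi+\Delta$ is the midpoint of $\xi+2\Delta^+$ and $\xi-2\Delta^-$, where $\Delta^\pm$ are the positive and negative parts. Convexity therefore yields
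$$F(\xi+\Delta)-F(\xi)\le\frac12\sum_k\{F(\xi+2\Delta_k\mathbf e_k)-F(\xi)\}.$$
In the $k$th term, integrate over $\zeta_{-k}$ first and subtract the linear part $\Delta_kG_k(\xi_k)$. The expected remainder is
$$\frac12\,\mathbb E\int_0^{2\Delta_k}\{G_k(\xi_k+v)-G_k(\xi_k)\}\,dv\le\frac12\int_0^{2r_k}\mathbb E\{G_k(\xi_k+v)-G_k(\xi_k-v)\}\,dv .$$
The map $\zeta_k\mapsto\xi_k$ has slope at least one, and $\log\phi$ is 1-Lipschitz. The last integrand is thus at most
$$\mathbb E\{\tilde G_k(\zeta_k+v)-\tilde G_k(\zeta_k-v)\}=\int\mathbb P(|\zeta_k-z|\le v)\,d\tilde G_k(z)\le2ve^vs_k .$$
So the remainder is at most $2e^{2r_k}r_k^2s_k\le4r_k^2s_k$. ∎

### A.2. Proof of Lemma 4.2

Given $U=u$, the $A_k$ are independent, with means $-h(z_k)$ and variances $4\phi(z_k)$. Write $g(A)$ as an affine function of $A_k$. Its slope has conditional mean $G_k(u)$, so
$$\mathbb E[-Y\{A_k+h(z_k)\}\mid U=u]=4\phi(z_k)G_k(u).$$
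The density of $\xi_k$ at $u$ is $p_k(u)=\phi(z_k)/\{1+\lambda_kh'(z_k)\}$. Therefore $\mathbb EW_k=\int G_kp_k\,du=y_k$ and $\mathbb EW_k'=\int G_k\,h(z_k)\,p_k\,du=s_k$.

For the second moment, use $|Y|\le1$ and then conditional independence:
$$\mathbb E\langle W,c\rangle^2\le\sum_kc_k^2\int\frac{p_k(u)}{4q(u)}\,du=\frac\rho2\sum_kc_k^2\,\mathbb Ee^{|\xi_k|/\rho}.$$
Finally, $\mathbb Ee^{|\xi_k|/\rho}\le e\,\mathbb Ee^{|\zeta_k|/2}\le3e$, and $3e/2<5$. ∎

### A.3. Proof of Theorem 4.3

We use a standard maximal inequality [25, Theorems 2.6.7 and 2.14.1]. For $n$ independent copies of $(X,Z)$ with $Z$ real, and empirical mean $\mathbb P_n$,
$$\mathbb E\sup_f|\mathbb P_nZf(X)-\mathbb EZf(X)|\le C\sqrt{V\,\mathbb EZ^2/n}.\tag{4}$$
Here $f$ ranges over $\mathcal H$ or over products of two members of $\mathcal H$.

*Reduction to $\Pi$.* Sauer's lemma gives $\log(2|\Pi|)\le L$. Fix $d\in\mathcal H^K$, and let $u\in\Pi$ agree with $d$ on the first $n_0$ covariates. By (4) with $Z=1$, each coordinate of $u$ differs from that of $d$ with expected probability at most $\varepsilon/(10K)$. Thus $\mathbb E\mathcal V(u)\ge\mathcal V(d)-\varepsilon/5$. From now on, condition on these covariates, so that $\Pi$ and $u$ are fixed.

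*The voting step.* Let $\pi_i$ be $w_i$ normalized to sum to one. The definition of $v_i$ gives $\sum_{u'}\pi_i(u')r_i(u')=0$. Hence patient $i$ multiplies the total weight by $1+\gamma^2\sum_{u'}\pi_i(u')r_i(u')^2$.

For every real $z$ we have $\log(1+z+z^2)\ge z-z^2$. For $z\ge-1/2$ this follows from $\log(1+z)\ge z-z^2$. For $z<-1/2$ it follows from $z-z^2<-3/4<\log(3/4)$. Comparing the final weight of $u$ with the final total weight gives
$$\sum_ir_i(u)\le\frac L\gamma+\gamma\sum_i\Big\{r_i(u)^2+\sum_{u'}\pi_i(u')r_i(u')^2\Big\}.$$
Given the earlier patients, every $r_i(u')$ has second moment at most $2^\tau\cdot5\rho\cdot4K=M$, by Lemma 4.2. Therefore
$$\frac1{n_1T_1}\,\mathbb E\sum_ir_i(u)\le2\sqrt{\frac{2ML}{n_1T_1}}\le\frac\varepsilon5.\tag{5}$$

*Progress across stages.* Evaluate all functions at a new patient $X$ and at $b=u_D(X)$. Let $y_t$ be the gradient at $(\theta_{t-1},0)$. By Lemma 4.2, the left side of (5) equals $T_1^{-1}\sum_t\mathbb E\langle y_t,\bar v_t-u_R\rangle$. Lemma 4.1(b,c) gives, pointwise,
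$$\Phi(\theta_t,0)-\Phi(\theta_{t-1},0)\le\eta\langle y_t,\bar v_t-u_R\rangle+\eta F(u_R)+8\eta^2 .$$
Sum over $t$, divide by $\rho=\eta T_1$ and apply Lemma 4.1(a):
$$\frac{\mathbb EF(\theta_{T_1})}\rho\le\mathbb EF(u_R)+\frac\varepsilon5+8\eta+\frac{2(1+\log2K)}\rho\le\mathbb EF(u_R)+\frac{3\varepsilon}5 .$$
By (1), the rule $x\mapsto e(x,u_D(x))$ has expected value at least $\mathcal V(u)-3\varepsilon/5$.

*The last stage.* Given $e$, the variable $2^\tau Y\,\mathbb I\{u'_D(X)=A_D\}$ is unbiased for the value of $x\mapsto e(x,u'_D(x))$. Its absolute value and its second moment are at most $2^\tau$. By Bernstein's inequality and a union bound, the expected largest estimation error over $\Pi$ is $O(\sqrt{2^\tau L/n_2}+2^\tau L/n_2)$. This is at most $\varepsilon/10$ by the choice of $n_2$. Selecting $\hat u$ therefore loses at most $\varepsilon/5$.

The three losses sum to $\varepsilon$. The trial has $T_1+2$ stages and $n_0+n_1T_1+n_2$ patients. Since $L=O(KV\log(K/\varepsilon))$ and $\rho=O(\varepsilon^{-1}\log K)$, the stated bounds follow. ∎

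### A.4. Proof of Theorem 4.4

In all lower bounds, $X$ is uniform on $V$ points shattered by $\mathcal H$. The best rule in $\mathcal H^K$ is then optimal at every point. We draw the response functions at these points independently and bound the average regret.

*The polynomial term.* Let $\mu(x,a)=(4\varepsilon/K)\sum_k\sigma_{xk}a_k$, with independent uniform signs $\sigma_{xk}$, and let $Y\in\{-1,1\}$. This $\mu$ obeys every pattern. By the chain rule, flipping one sign changes the law of the trial by a Kullback–Leibler divergence of at most $(n/V)\cdot\frac43(8\varepsilon/K)^2$.

If $n\le K^2V/(200\varepsilon^2)$, this is below $1/2$. By Pinsker's inequality, each sign is then misestimated with probability at least $1/4$. Each error costs $8\varepsilon/(KV)$, so the regret is at least $2\varepsilon$. This proves the first bound, and in particular $n(\varepsilon)\ge V$. The second bound is then immediate if $\tau<15$, so assume $\tau\ge15$.

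*Hidden sets.* Suppose outcomes are noise-free. Suppose also that the response at $x$ equals a fixed function outside a random set $P$, where $\mathbb P(a\in P)\le p$ for every $a$. Then
$$\mathbb P\{\hat d(x)\in P\}\le(n/V+1)\,p.\tag{6}$$
To see this, run the trial with the fixed function at $x$. The assignments and output of that run are independent of $P$. If none of its assignments at $x$ lies in $P$, the true run coincides with it. A union bound gives (6).

*Obstructions.* An *obstruction* is an unrestricted pair, or a triple whose three signs are specified and have product $-1$. A set containing no obstruction is balanced: fix a member $j_0$, and take $\omega_{j_0}=1$ and $\omega_k=\Sigma_{j_0k}$. A maximal family of disjoint obstructions therefore has at least $\tau/3$ members. From such a family, form $N=\lfloor\tau/15\rfloor$ groups of five obstructions.

A *tie* is a constraint $a_j=sa_k$ with $s=\pm1$ and $\Sigma_{jk}\in\{s,*\}$. The penalty $-\mathbb I\{a_j\ne sa_k\}=(sa_ja_k-1)/2$ obeys $\Sigma$. In each obstruction choose two treatments, called its *anchor* and its *copy*. Ties can force the copy to equal either the anchor or its negative. For an unrestricted pair this is immediate. In a triple, the direct tie gives one sign and the path through the third treatment gives the other.

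In group $i$, call one anchor the root $k_i$, and tie the other four anchors to it. For any prescribed signs $d_l$, a tree of at most 14 ties then forces $a_l=d_la_{k_i}$ for the five copies $l$ in the group. These ties can all be satisfied for either value of the root.

Between different groups, replace each label $*$ by $+1$. Call a pair $i<j$ *good* if some copy $l=l_{ij}$ in group $j$ satisfies $\Sigma_{k_il}\,d_l=-\Sigma_{k_ik_j}$. For independent uniform $d_l$, a pair fails to be good with probability $1/32$. Fix signs for which at most $N^2/64$ pairs fail.

*The response functions.* Define
$$Q(a)=\frac8{N^2}\Big\{\sum_{i<j}\Sigma_{k_ik_j}a_{k_i}a_{k_j}+\sum_{i<j\text{ good}}\Sigma_{k_il_{ij}}a_{k_i}a_{l_{ij}}\Big\}-\frac{16}N\,\#\{\text{violated ties}\}.$$
Every term obeys $\Sigma$, and $|Q|\le8+16\cdot14=232$. If all ties in group $j$ hold, the two terms of each good pair $(i,j)$ cancel. Otherwise these pairs contribute at most $16/N$ in total, which the penalty offsets. Hence $Q\le1/8$ everywhere, and $Q\ge-1/8$ when all ties hold.

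For $\sigma$ uniform on $\{-1,1\}^N$, put
$$\mu_\sigma(a)=\frac1{233}\Big\{Q(a)+\Big(\frac2N\sum_i\sigma_ia_{k_i}-1\Big)_+^2\Big\}.$$
The squared term has interactions only between roots. They are at most $32/N^2$ in absolute value, because $(2t-1)_+^2$ has an 8-Lipschitz derivative. The interaction of $Q$ between two roots is exactly $32\Sigma_{k_ik_j}/N^2$. Thus $\mu_\sigma$ obeys $\Sigma$, and $|\mu_\sigma|\le1$.

Let $P=\{a:\sum_i\sigma_ia_{k_i}>N/2\}$. By Hoeffding's inequality, (6) holds with $p=e^{-N/8}$. Outside $P$ we have $233\mu_\sigma\le1/8$. Setting the roots to $\sigma$ and satisfying all ties gives $233\mu_\sigma\ge7/8$. So the regret is at least
$$\frac3{932}\big\{1-(n/V+1)e^{-N/8}\big\}.$$
Regret at most $10^{-3}$ forces $n/V+1\ge e^{N/8}/2$. Since $n\ge V$, we obtain $n\ge Ve^{N/8}/4\ge Ve^{\tau/120}/5$. ∎

*The two statements in Section 5.* The function $(2\langle\sigma,a\rangle/K-1)_+^2$ is a convex function of $\langle\sigma,a\rangle$, so it obeys the balanced pattern $\Sigma_{jk}=\sigma_j\sigma_k$. If $\sigma\in\{-1,1\}^K$ is unknown and there are no covariates, (6) shows that regret at most $1/2$ needs $n\ge e^{K/8}/2-1$. For the fully unrestricted pattern, the functions $\mathbb I\{a=\sigma\}$ show in the same way that $n(1/2)\ge V(2^\tau-1)$.

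### A.5. Proof of Theorem 4.6

If $\tau>K/2$, both parts follow from Theorem 4.4. Otherwise, after recoding, at least $K/2$ treatments are pairwise synergistic, and any supermodular function of these treatments obeys $\Sigma$. For this case we prove the following claim.

> For integers $J\ge1$ and $\ell\ge2$, let $B=800J^3\ell$. If $\varepsilon\le\min\{10^{-3},1/(40J)\}$ and $T\le J(\ell-1)$, then
> $$n(\varepsilon,T)\ge\frac V{80J}\exp(K/B^{\ell+1}).\tag{7}$$

The construction combines masking by layers of decreasing size, as in [4], with nested capacities, as in [6]. We may assume $K\ge B^\ell$, since otherwise (7) follows from $n(\varepsilon)\ge V$.

*Construction.* Put $\delta=\lfloor5K/B^\ell\rfloor$, $\gamma=5J\delta$ and $m=4J\ell\gamma$. Form cells $(b,j,\sigma)$ with block $1\le b\le J$, level $1\le j\le\ell$ and sign $\sigma=\pm$. A cell at level $j$ holds $mB^{\ell-j}$ treatments. The total size is at most $4JmB^{\ell-1}=\delta B^\ell/10\le K/2$. Partition a fixed set of that many synergistic treatments uniformly at random into the cells.

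For each sign $\sigma$, define a network with sink $o_0$, nodes $o_1,\dots,o_J$ and hubs $h_2,\dots,h_J$:

- The arc $o_b\to o_{b-1}$ has capacity $c_b=2m(J-b+1)+\gamma$, and the arc $h_b\to o_b$ has capacity $m$.
- Each cell $(b,j,-\sigma)$ has an unlimited arc to $o_b$.
- Each cell $(b,j,\sigma)$ has an arc of capacity $\gamma$ to $o_b$.
- Cell $(b,1,\sigma)$ has an unlimited arc to $h_b$ if $b\ge2$. Cell $(b,\ell,\sigma)$ has an unlimited arc to $h_{b+1}$ if $b<J$.

For a set $S$ of treatments, the *count* of a cell is the number of its members in $S$. Let $r_\sigma(S)$ be the maximum flow when each cell can supply its count. By the max-flow min-cut theorem, $r_\sigma$ is a partial minimum of a directed cut function, so it is submodular. Hence
$$f(S)=r_+(S)+r_-(S^c)$$
is submodular, and $0\le f\le2c_1\le5mJ$. Use the noise-free response $\mu(a)=-f(\{k:a_k=1\})/(5mJ)$.

*The gap.* Let $S^*$ be the union of the $+$ cells. Cutting the arcs that leave the hubs and the arcs of capacity $\gamma$ gives
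$$f(S^*)\le2m(J-1)+2J\ell\gamma=2m(J-1)+m/2 .$$
In network $\sigma$, all level-$\ell$ cells except $(J,\ell,\sigma)$ can be routed in full at the same time. Send $(b,\ell,-\sigma)$ to $o_b$ and $(b,\ell,\sigma)$ to $h_{b+1}$; the flow leaving $o_b$ is then at most $2m(J-b+1)$. It follows that
$$f(S)\ge2m(J-1)+\operatorname{err}(S),\qquad\operatorname{err}(S)=|S\cap(J,\ell,-)|+|(J,\ell,+)\setminus S| .$$
So $\operatorname{err}(S)\ge m$ implies regret at least $1/(10J)$.

*Information.* Fix one covariate point $x$. Let $\mathcal F_0$ be generated by all covariates, the trial's randomization and the partitions at the other points. List the pairs $(b,i)$ with $i\le\ell-1$ in lexicographic order. If $(b,i)$ is the $t$th pair, let $\mathcal F_t$ reveal in addition all cells up to and including $(b,i,\pm)$, and the set of treatments in block $b$. Call the remaining cells *later*.

Call $S$ *regular* at step $t$ if the following conditions hold.

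1. Either both cells $(b,i,\pm)$ have count at least $c_1$, or the later cells of block $b$ have total count at most $\delta$.
2. If $b<J$, one of two alternatives holds. Either both cells $(b+1,1,\pm)$ have count at least $c_1$, or there is a number $\nu$ such that, in every block after $b$, both level-1 counts lie in $[\nu-\delta,\nu+\delta]$ and the other counts total at most $\delta$.

Let $S$ be $\mathcal F_{t-1}$-measurable. Condition also on all cells before $(b,i,\pm)$ and on the membership of block $b$. The rest of block $b$ is then uniformly partitioned, and so is the union of the following blocks. Within each of these two pools, counts are hypergeometric with means proportional to cell sizes. They satisfy the Chernoff and Bernstein bounds for binomial variables [15].

In either pool, let $\nu$ be the mean count of a largest cell. If $\nu\ge2c_1$, such a cell has count below $c_1$ with probability at most $e^{-c_1/4}$. If $\nu<2c_1\le5mJ$, the smaller cells of one block have total mean at most $4\nu/B\le\delta/2$. Each relevant count or total then deviates from its mean by $\delta/2$ or more with probability at most
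$$2\exp\{-\delta^2/(42mJ)\}=2\exp\{-\delta/(1.05B)\}\le2\exp(-K/B^{\ell+1}).$$
This last bound also dominates $e^{-c_1/4}$. There are at most $3J+2$ events for each of $S$ and $S^c$. So both sets are regular except with probability $p=20J\exp(-K/B^{\ell+1})$.

*Regular sets reveal only $\mathcal F_t$.* Let $Z$ be the total count of the blocks after $b$. We first show that, under condition 2, these blocks can deliver exactly $\min(Z,c_{b+1})$ to $o_b$. This amount is read as zero if $b=J$. It is clearly an upper bound.

In the first alternative, the cell $(b+1,1,-\sigma)$ attains the bound alone. In the second, cells at levels $j\ge2$ can use their direct arcs, and a level-1 cell of sign $\sigma$ can deliver up to $m+\gamma$ to its node. There are two cases.

- If $\nu<m+\delta$, each level-1 count is at most $m+\gamma$, and each block has total count at most $2m+5\delta$. Since $5J\delta=\gamma$, everything can be routed.
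- If $\nu\ge m+\delta$, route $m$ units from every level-1 cell. This leaves capacity $\gamma$ on each arc of the chain from $o_J$ to $o_b$. Each cell can still deliver to its node its remaining supply or $\gamma$, whichever is smaller. So a further $\min\{\gamma,\,Z-2m(J-b)\}$ can be routed, as required.

Now consider $r_\sigma(S)$ for a regular $S$. All flow from later cells passes through $o_b$, and none of it uses $h_b$. The revealed cells feed only nodes and hubs with index at most $b$, because $i<\ell$.

- If both cells $(b,i,\pm)$ have count at least $c_1$, the cell $(b,i,-\sigma)$ can replace all flow from later cells. Deleting the later cells leaves $r_\sigma(S)$ unchanged.
- Otherwise, the later cells of block $b$ can send their entire supply directly to $o_b$. All later cells can then be replaced by one supply at $o_b$, equal to the total count of the later cells of block $b$ plus $\min(Z,c_{b+1})$.

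The choice of case and the resulting flow value are both determined by $S$ and $\mathcal F_t$. These formulas therefore define an $\mathcal F_t$-measurable function $f_t$ such that $f_t(S)=f(S)$ whenever $S$ and $S^c$ are regular.

*Conclusion.* Simulate the trial with $f_t$ in place of $f$ at $x$ during stage $t$. The simulated assignments in stage $t$ are $\mathcal F_{t-1}$-measurable. So the true and simulated runs coincide except with probability at most $pn/V$.

The simulated output is $\mathcal F_{J(\ell-1)}$-measurable. Given this information, the two cells $(J,\ell,\pm)$ are exchangeable, and swapping them changes $\operatorname{err}$ to $2m-\operatorname{err}$. Thus $\operatorname{err}\ge m$ with probability at least $1/2$. The regret is at least $(1/2-pn/V)/(10J)$, which proves (7).

Part (a) is (7) with $J=1$ and $\ell=T+1$. For part (b), take
$$J=\lfloor1/(40\varepsilon)\rfloor,\qquad \kappa=\frac{\log K}{9\log\Lambda},\qquad \ell=\lfloor\kappa\rfloor-1.$$
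For large $K$ we have $\kappa\ge10$, so $J(\ell-1)\ge\kappa/(160\varepsilon)=\Lambda/(1440\log\Lambda)$. Also $B\le\Lambda^3$, so $B^{\ell+1}\le K^{1/3}$. The right side of (7) is then at least $Ve^{\sqrt K}$. ∎

### A.6. Proof of Theorem 4.7

In this proof, $F$, $\Phi$ and inner products include an average over a new patient $X$. For $v\in\mathcal C$, define
$$\lambda_t(v)=\eta(1-v^2)+\frac\eta2(v-v_t)^2,\qquad\Psi_t=\sup_{v\in\mathcal C}\{\Phi(\theta_t,\lambda_t(v))-S_t[v]\}.$$
Since $0\le\lambda_t(v)\le3\eta$, Lemma 4.1(a) gives $\Psi_0\le2(2+\log2K)$.

*One stage.* Let $(\tilde\theta,\tilde\lambda)$ be the design in stage $t$, with value $\tilde\Phi$ and gradients $y,s$. Let $e_t$ be the larger of
$$\sup_{v\in\mathcal C}|\hat y_t[v]-\langle y,v\rangle|\qquad\text{and}\qquad\sup_{v,v'\in\mathcal C}|\hat s_t[vv']-\langle s,vv'\rangle| .$$
By linearity in each argument, both suprema may be taken over $\mathcal H^K$. Lemma 4.2 and (4), applied to each coordinate, give $\mathbb Ee_t=O(K\sqrt{\rho V/n_1})$. This is at most $\varepsilon/15$ by the choice of $n_1$.

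Fix $v\in\mathcal C$, and write $\alpha=v_t-v_{t-1}$ and $\beta=v-v_t$. Coordinatewise,
$$|\theta_t-\tilde\theta|+|\lambda_t(v)-\tilde\lambda|\le3\eta(|\alpha|+|\beta|)\le1/12 .$$
Since $72\eta^2=\eta/2$, Lemma 4.1(c) gives
$$\Phi(\theta_t,\lambda_t(v))\le\tilde\Phi+\eta\langle y,\alpha\rangle+\langle s,\lambda_t(v)-\tilde\lambda\rangle+\frac\eta2\langle s,\alpha^2+\beta^2\rangle,$$
$$\Phi(\theta_{t-1},\lambda_{t-1}(v_t))\ge\tilde\Phi-\eta\langle y,v_{t-1}\rangle+\langle s,\lambda_{t-1}(v_t)-\tilde\lambda\rangle .$$
Direct expansion shows that
$$\lambda_t(v)-\lambda_{t-1}(v_t)=-2\eta v_t\beta-\frac\eta2(\alpha^2+\beta^2).$$
When the two inequalities are subtracted, the quadratic terms cancel. Using (3) in the last step,
$$\begin{aligned}\Phi(\theta_t,\lambda_t(v))-\Phi(\theta_{t-1},\lambda_{t-1}(v_t))&\le\eta\langle y,v_t\rangle-2\eta\langle s,v_t\beta\rangle\\&\le\eta\hat y_t[v_t]-2\eta\hat s_t[v_t\beta]+5\eta e_t\\&\le S_t[v]-S_{t-1}[v_t]+\delta+5\eta e_t .\end{aligned}$$
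Hence $\Psi_t\le\Psi_{t-1}+\delta+5\eta e_t$.

*Regret.* Fix $d\in\mathcal H^K$. Lemma 4.1(a) gives $F(\theta_T)\le\Psi_T+S_T[d]$. Lemmas 4.1(b) and 4.2 give $\mathbb ES_T[d]\le\eta TF(d)$. By (1),
$$\mathcal V(d)-\mathbb E\mathcal V(\hat d)=\frac{\mathbb EF(\theta_T)}{\eta T}-F(d)\le\frac{\Psi_0}{\eta T}+\frac\delta\eta+\frac\varepsilon3\le\varepsilon .$$
The trial has $T=O(\Lambda)$ stages and $Tn_1=O(K^2V\varepsilon^{-4}\log^2K)$ patients.

*Oracle calls.* Let $\Gamma$ be one plus the sum, over the stages so far, of the stage averages of $\|W_i\|_1$. The objective $S_t[v]+\eta\hat s_t[v^2]$ has absolute value at most $\Gamma$ on $\mathcal C$. At a candidate $v_t$, the left side of (3) is minimized over $v$ by $K$ oracle calls.

If (3) fails, move a fraction $\delta/(2\Gamma)$ of the way toward the minimizer. The quadratic coefficient along this segment is at most $4\eta\Gamma\le\Gamma$, so the objective falls by at least $\delta^2/(4\Gamma)$. At most $8\Gamma^2/\delta^2$ such moves can occur. By Lemma 4.2, $\mathbb E\Gamma^2=O(T^2K^2\rho)$, which is polynomial in $K/\varepsilon$. ∎
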